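# Canonical Neural Trees: Isomorphism and Universal Learning on Bounded-Treewidth Graphs in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural trees pass messages over a tree decomposition of the input graph. The decomposition involves arbitrary choices, so the output can depend on how the nodes are numbered. We remove this dependence at the cost of one logarithmic factor. We prove that every graph of treewidth at most $k$ has a canonical tree decomposition whose bags are either small or arranged in a thin ring. For fixed $k$, it can be computed in $O(n\log n)$ time. From it we build a canonical graph of size $O(n\log n)$, on which two sweeps of ordinary message passing distinguish all non-isomorphic inputs. This size is optimal among canonical constructions of this kind. As a consequence, isomorphism, canonical labeling and automorphism orbits of bounded-treewidth graphs can be computed deterministically in $O(n\log n)$ time. We also obtain an exactly equivariant neural architecture that sends $O(n\log n)$ messages and approximates every continuous invariant or equivariant function on these graphs.

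## I. Introduction

Molecules, scenes and other relational data are naturally described by graphs. A neural network for such data should ignore the numbering of the nodes, be able to approximate any continuous function that also ignores it, and scale to large inputs.

Known architectures have difficulty meeting all three requirements. Local message passing is fast and equivariant, but fails to distinguish some very simple graphs [2], [3]. Higher-order networks are more expressive [4], but operate on tuples of nodes. Identifying all graphs of treewidth $k$ requires Weisfeiler–Leman dimension $\Theta(k)$ [6], and hence $n^{\Theta(k)}$ tuples.

Talak, Hu, Peng and Carlone [1] proposed the *neural tree* as a tractable alternative. It passes messages on an *H-tree*, built from tree decompositions of the input. They proved that it approximates sums of Lipschitz clique functions on a given graph, with a number of parameters linear in $n$ when the treewidth is bounded. However, the H-tree is not determined by the graph. Already on a 4-cycle, the junction tree must choose one of two chords. This leaves open the question that motivates the architecture: *does bounded treewidth allow equivariance and universality at nearly linear cost?*

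There are two obstacles. A long cycle has no tree decomposition with small bags that respects its rotations. Moreover, a universal architecture must distinguish non-isomorphic graphs [5], and to our knowledge no nearly linear isomorphism test was known for general bounded treewidth. The fixed-parameter algorithm of Lokshtanov, Pilipczuk, Pilipczuk and Saurabh [7] takes time $2^{O(k^5\log k)}n^5$.

**Contribution.** We answer the question affirmatively. We first show that cyclic symmetry is the only obstruction to a canonical decomposition with small bags. Once ring-shaped bags are allowed, a canonical decomposition exists and can be found in $O(n\log n)$ time (Section IV).

We then turn this decomposition into a canonical *H-graph* of size $O(n\log n)$ and depth $O(\log^2 n)$, and show that this size is necessary (Section V).

Finally, we prove that message passing on the H-graph determines the input up to isomorphism (Section VI). This gives an $O(n\log n)$ canonical labeling algorithm for every fixed treewidth, and a universal equivariant network. All results are unconditional.

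## II. Related Work

**Expressive Power of Graph Neural Networks.** The link between separation and universal approximation is developed in [4], [5]. A complete architecture for planar graphs is given in [8]. Canonical labeling alone does not solve the learning problem, because relabeling according to real-valued features is in general discontinuous [9]. Our H-graph depends only on the graph, so the network is continuous in the features.

**Graph Isomorphism.** Linear-time tests are classical for trees [10] and planar graphs [11], and fast specialized algorithms exist for treewidth at most three [12]. For general $k$, Bodlaender [13] obtained time $n^{O(k)}$. Later work achieved fixed-parameter tractability [7], logarithmic space [14], time $2^{k\operatorname{polylog}k}\operatorname{poly}(n)$ [15], and time $n^{\operatorname{polylog}k}$ [16].

The algorithms of [7], [14], [15] try many starting vertices or pairs and build a decomposition for each. We take from [7] the improved graph and, with minor changes, the two rules that extend a boundary which is not a clique. Our main new ingredient, Lemma 14, replaces the enumeration of starting points.

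**Canonical Decompositions.** Cycles appear as special parts in Tutte's decomposition [17] and in its extensions to 3- and 4-connected graphs [18]. Ring structure in vertex-transitive graphs with small separations is studied in [19]. We use it as a limiting case of graphs that only look symmetric locally. Our H-graphs are a variant of Grohe's treelike decompositions [20], and their rings are processed by the doubling method of Karp, Miller and Rosenberg [21].

## III. Problem Statement and Preliminaries

**Problem.** The input is a graph $G=(V,E)$ with $n\ge2$ vertices and treewidth at most $k$, together with features $\mathbf X=(x_v)_{v\in V}$. A node-level function $f(G,\mathbf X,v)$ is *equivariant* if its value is unchanged when an isomorphism is applied to all three arguments. An *invariant* function is an equivariant function that does not depend on $v$.

**Canonical Constructions.** A construction is *canonical* if every isomorphism between two inputs carries the first output to the second. An algorithm may make arbitrary internal choices, provided that its output has this property.

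Throughout, $k\ge1$ is fixed, and constants in $O(\cdot)$ may depend on it. Running times refer to a word RAM.

## IV. Ring Decompositions

**Definition 1 (Ring).** A *ring of width $c$* on a set $Z$ is a family $(B_i)_{i\in\mathbb Z_m}$ of subsets of $Z$, with $3\le m\le |Z|$ and $|B_i|\le c$. For each $z\in Z$, the indices $i$ with $z\in B_i$ must form a nonempty arc with fewer than $m/2$ elements. The index cycle has no distinguished starting point or direction.

Let $(T,\beta)$ be a rooted tree decomposition. For a node $\tau$, let $S_\tau$ be the intersection of its bag with its parent's bag, with $S_\tau=\emptyset$ at the root. Put $Z_\tau=\beta(\tau)\setminus S_\tau$.

**Definition 2 (Ring decomposition).** We call $(T,\beta)$ a *ring decomposition of width $c$* if $|S_\tau|\le c$ for all $\tau$, $Z_\tau\ne\emptyset$ for all non-root $\tau$, and each node is of one of two kinds.

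1. A *small node* has $|Z_\tau|\le c$.
2. A *ring node* carries a ring $(B_i)$ of width $c$ on $Z_\tau$. Every edge of $G[Z_\tau]$ lies in some $B_i$. For every child $\tau'$, the set $S_{\tau'}\cap Z_\tau$ is nonempty and lies in some $B_i$.

**Theorem 3 (Canonical decomposition).** *For every $k$ there is a constant $c$ such that a canonical ring decomposition of width $c$ can be computed in $O(n\log n)$ time for every graph of treewidth at most $k$.*

*Proof:* See Appendix B. ∎

**Example.** In a large wheel, the hub forms a small node and the rim forms a ring node below it. No rim vertex is singled out.

The main step finds a canonical place to start in a connected graph. We maintain a canonical set of candidates and repeatedly replace it by one of at most half the size. If this process stops while the set is still large, the candidates form an auxiliary graph of bounded degree that looks the same around every vertex. Bounded treewidth then forces a ring.

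## V. Canonical Neural Tree Architecture

### A. H-graph

An H-tree records one way of taking a graph apart. An H-graph may record several, with common parts shared.

A *fragment* is a pair $(C,S)$ of disjoint vertex sets with $N(C)\subseteq S$. We call $C$ its interior and $S$ its boundary. A *split* of $(C,S)$ consists of a set $B$ and fragments $(C_j,S_j)$ such that
$$S\subseteq B\subseteq S\cup C,\qquad S_j\subseteq B,\qquad C\setminus B=\bigsqcup_j C_j .$$
Empty interiors are allowed.

**Definition 4 (H-graph).** An *H-graph of width $c$* is a finite directed acyclic graph of fragment nodes and split nodes. Its only source is the fragment $(V,\emptyset)$. The children of a fragment node are one or more of its splits, each with $|B|\le c$. The children of a split node are its fragments. The *size* is the number of nodes and edges.

**Theorem 5.** *For graphs of treewidth at most $k$, a canonical H-graph of width $O(1)$, size $O(n\log n)$ and depth $O(\log^2n)$ can be computed in $O(n\log n)$ time.*

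**Proposition 6 (Optimal size).** *For fixed $c$, every canonical H-graph of width $c$ for a cycle of prime length $n$ has size $\Omega(n\log n)$.*

*Proof of both:* See Appendix C. ∎

### B. Message Passing on the H-graph

We form a labeled graph $\mathcal J_G$ from the H-graph of Theorem 5.

- Make one copy of each fragment for every ordering of $S$, and one copy of each split for every ordering of $B$.
- Join each ordered split to the copies of its parent and children that carry the induced orderings. Label each such edge by the positions in $B$ of the corresponding boundary.
- Add every $v\in V$ as a sink. Make it a child of every ordered split with $v\in B$, and label this edge by the position of $v$.
- Label each node by its kind, and each ordered split also by the adjacency matrix of $G[B]$.

The result is canonical and has size $O(n\log n)$. Its labels $\ell$ come from a finite alphabet depending only on $k$.

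The *canonical neural tree* sets $h_v=\phi_0(x_v)$ at the sinks. It then performs an upward sweep and a downward sweep:
$$h_u=\phi\Big(\ell_u,\sum_{w\text{ child of }u}\psi(\ell_{uw},h_w)\Big),\qquad
g_u=\phi'\Big(h_u,\sum_{w\text{ parent of }u}\psi'(\ell_{wu},g_w)\Big).\tag{1}$$
The output at $v\in V$ is $\mathrm{READ}(g_v)$. All maps are ReLU multi-layer perceptrons, shared across nodes and graphs. Since $\mathcal J_G$ is canonical, the output is equivariant for every choice of weights.

## VI. Expressive Power of Canonical Neural Trees

Consider the version of (1) that loses no information. Put $a(v)=x_v$ at the sinks, and define colors
$$a(u)=\big(\ell_u,\{\!\{(\ell_{uw},a(w)):w\text{ child of }u\}\!\}\big),$$
$$d(u)=\big(a(u),\{\!\{(\ell_{wu},d(w)):w\text{ parent of }u\}\!\}\big).$$
Double braces denote multisets. Isomorphisms below must preserve features.

**Theorem 7 (Completeness).** *Let $(G,\mathbf X)$ and $(G',\mathbf X')$ have treewidth at most $k$.*

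1. *They are isomorphic if and only if the sources of $\mathcal J_G$ and $\mathcal J_{G'}$ have the same color $a$.*
2. *Some isomorphism maps $v$ to $v'$ if and only if $d(v)=d(v')$.*

A *canonical labeling* numbers the vertices so that isomorphic inputs become identical.

**Corollary 8 (Isomorphism).** *For every fixed $k$, isomorphism, canonical labeling and automorphism orbits of vertex-colored graphs of treewidth at most $k$ can be computed deterministically in $O(n\log n)$ time.*

*Proof of both:* See Appendix D. ∎

**Theorem 9 (Universality).** *Fix $n$, $p$ and $\epsilon>0$. Let $f$ be a real-valued equivariant function on all graphs with at most $n$ vertices and treewidth at most $k$, continuous in the features $x_v\in[0,1]^p$. A single canonical neural tree approximates $f$ within $\epsilon$ on all these inputs.*

*Proof:* See Appendix E. ∎

**Remark 10 (Limitations).** The dependence on $k$ is very large, because the proof uses logical meta-theorems and compactness. We improve the dependence on $n$, but not the dependence on $k$ obtained in [15]. Theorem 9 uses $O(n\log n)$ messages, but the perceptron sizes and message dimensions depend on $f$, $n$ and $\epsilon$.

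## VII. Conclusion

On graphs of bounded treewidth, exact equivariance and universality are possible with nearly linearly many messages. The underlying decomposition also gives a nearly linear isomorphism test. Two problems remain: obtaining a practical dependence on $k$, and testing isomorphism in linear time. By Proposition 6, a linear-time test cannot construct a canonical H-graph explicitly.

## Appendix

### A. Notations and Tools

We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$. Two sets *touch* if they intersect or are joined by an edge. The ball $\mathrm{Ball}_r(x)$ is regarded as an induced subgraph rooted at $x$.

A *separation* is a pair $(U,W)$ that covers all vertices and has no edge between $U\setminus W$ and $W\setminus U$. Its order is $|U\cap W|$. Among the separations of minimum order with $L\subseteq U$ and $L'\subseteq W$, submodularity gives a unique one with smallest $U$. We write $Q(L,L')=U\cap W$ for its separator. It is a smallest set meeting all $L$–$L'$ paths.

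We use the following known results. MSO denotes monadic second-order logic.

**(T1) Queries [22]–[24].** Fix an MSO formula $\varphi(W_1,\dots,W_p,\bar y)$. An $n$-vertex graph of bounded treewidth can be preprocessed in $O(n)$ time so that, given vertex sets $W_i$, all $M$ satisfying vertex tuples $\bar y$ can be listed in time
$$O\Big(\big(1+\textstyle\sum_i|W_i|\big)\log n+M\Big).$$
This is enumeration under relabelings [24], applied to the usual tree encoding of the graph. The formula may use the linear order of vertices given by that encoding. If the sets are supplied before preprocessing, the total time is $O(n+M)$.

**(T2) Optimization [25].** On graphs of bounded treewidth, vertex sets that satisfy a fixed MSO formula and minimize a given linear combination of their sizes can be found in linear time. In particular, $Q(L,L')$ can be found by minimizing $(n+1)|U\cap W|+|U|$.

**(T3) Important separators [26, Ch. 8].** Let $U\neq\emptyset$ and $U'$ be disjoint. Consider the sets $P\supseteq U$ that avoid $U'$, satisfy $|N(P)|\le b$, and have a vertex of $U$ in every component. At most $4^b$ of them are inclusion-maximal. This is the bound of Marx and of Chen, Liu and Lu, after contracting $U$ and adding a sink adjacent to $U'$.

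**(T4) Balanced separations [26, Ch. 7].** In a graph of treewidth at most $k$, every vertex set $S$ admits a separation $(U,W)$ of order at most $k+1$ with $|S\cap U|,|S\cap W|\ge|S|/3$.

**(T5) Linear growth [27].** An infinite, connected, locally finite, vertex-transitive graph whose balls of radius $r$ have $O(r)$ vertices has exactly two ends.

The next fact is also standard.

**Lemma 11.** *Let $H$ have treewidth at most $w$, let $X\subseteq V(H)$, and let $t>0$. There is a set $Z_0$ with $|Z_0|\le2(w+1)|X|/t$ such that every component of $H-Z_0$ has at most $t$ vertices of $X$ and at most $2w+2$ neighbors.*

*Proof:* Root a tree decomposition of width at most $w$. Repeatedly mark a deepest node whose subtree contains more than $t$ undiscarded vertices of $X$, and discard those vertices. At most $|X|/t$ nodes are marked. Deleting their bags leaves at most $t$ vertices of $X$ in each component.

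Close the marked set under least common ancestors. This at most doubles its size, and every unmarked component of the tree now has at most two marked neighbors. Let $Z_0$ be the union of the marked bags. ∎

### B. Proof of Theorem 3

The proof has four steps.

1. We show that the maximal sets with few neighbors and few marked vertices overlap only boundedly.
2. We show that a large, locally homogeneous graph of bounded degree and treewidth is a ring.
3. We combine these facts to find a canonical small set or ring in any connected graph.
4. We build the decomposition recursively, running Step 3 on subgraphs of total size $O(n)$.

#### 1) Pieces

Set $b=2k+2$ and $t=4k+4$. Let $H$ be a graph with a set $X$ of *terminals*. A *piece* is a connected vertex set $P$ with
$$|N(P)|\le b,\qquad 1\le|P\cap X|\le t .$$

**Lemma 12 (Bounded overlap).** *Every vertex lies in at most $g$ inclusion-maximal pieces, where $g$ depends only on $k$.*

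*Proof:* Fix a vertex $u$. We first bound the number of sets $\{u\}\cup(P\cap X)$ over all pieces $P\ni u$. Such a set can be built from $U=\{u\}$ by adding one terminal at a time, as follows.

Suppose $U\subseteq P$ does not yet contain all terminals of $P$. Let $P'$ consist of the vertices reachable from $U$ within $P\setminus(X\setminus U)$. Then $N(P')\subseteq N(P)\cup(P\cap X)$, so $|N(P')|\le b+t$. Since $P$ is connected, some terminal $y\in P\setminus U$ lies in $N(P')$.

Apply (T3) to $U$ and $X\setminus U$ with bound $b+t$. The set $P'$ lies in one of at most $4^{b+t}$ maximal sets, and $y$ is a neighbor of that set. Thus, given $U$, there are at most $(b+t)4^{b+t}$ possibilities for $y$. At most $t$ terminals are added, so there are boundedly many final sets $U$.

Now let $P$ be a maximal piece with final set $U$. It belongs to the family in (T3) for $U$, $X\setminus U$ and $b$. Any superset in that family is connected and has the same terminals, so it is a piece. Hence $P$ is maximal in that family, which leaves at most $4^b$ choices. ∎

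#### 2) Locally Homogeneous Graphs

A *$\rho$-necklace* of a graph $A$ is a partition of its vertices into nonempty blocks $(X_i)_{i\in\mathbb Z_m}$, where $m>10\rho$ and $|X_i|\le\rho$. Adjacent vertices must lie in blocks at cyclic distance at most $\rho$.

A *$\rho$-rule* assigns one of the words *same*, *next* or *none* to each isomorphism type of $(\mathrm{Ball}_\rho(x),x,y)$ with $y\in\mathrm{Ball}_\rho(x)$. Pairs at larger distance receive *none*. The rule *defines* a necklace if *same* holds exactly for pairs in one block and *next* holds exactly for pairs in consecutive blocks. For bounded degree there are finitely many $\rho$-rules.

**Lemma 13 (Homogeneity).** *For all $\Delta,w$ there is $\rho_0$ with the following property. If $A$ is a finite connected graph of maximum degree at most $\Delta$ and treewidth at most $w$, then for some $1\le\rho\le\rho_0$ one of the following holds:*

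*(a) $|V(A)|\le\rho$;*

*(b) the balls of radius $\rho$ in $A$ are not all isomorphic;*

*(c) some $\rho$-rule defines a $\rho$-necklace of $A$.*

*Proof:* Suppose not. For each $i$, choose $A_i$ for which all three alternatives fail for every $\rho\le i$. Then $A_i$ has more than $i$ vertices, and all its balls of radius $i$ are isomorphic.

Pass to a subsequence along which the balls of each radius stabilize. They define an infinite connected rooted graph $(\Gamma,o)$ of degree at most $\Delta$. Every ball of $\Gamma$ is isomorphic to the ball of the same radius at $o$. By König's lemma, $\Gamma$ is vertex-transitive.

*Growth.* We use a flow-averaging argument as in [28]. Fix $r$, let $s=|\mathrm{Ball}_r(o)|$, and take a sufficiently late $A_i$, with $\nu$ vertices. For each ordered pair at distance at most $r$, send one unit of flow, divided equally among the shortest paths.

The load on a vertex is determined by its ball of radius $2r$, so all loads are equal. There are $\nu s$ pairs, and each path has at most $r+1$ vertices. Each load is therefore at most $s(r+1)$.

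By Lemma 11, deleting a set $Z_0$ of at most $4(w+1)\nu/s$ vertices leaves components of size at most $s/2$. At least half of all flow must then meet $Z_0$. Hence
$$\nu s/2\le |Z_0|\,s(r+1)\le4(w+1)\nu(r+1).$$
Thus $s\le8(w+1)(r+1)$, and $\Gamma$ has two ends by (T5).

*Blocks in $\Gamma$.* Choose $r$ so that $\mathrm{Ball}_r(o)$ separates the ends. By transitivity, so does every ball of radius $r$. Let $\Lambda_-(x)$ and $\Lambda_+(x)$ be the two infinite components of $\Gamma-\mathrm{Ball}_r(x)$, indexed by the ends they contain.

For sets with finite symmetric difference, write $[P:P']=|P\setminus P'|-|P'\setminus P|$. Define the integer
$$\eta(x)=[\Lambda_-(x):\Lambda_-(o)]-[\Lambda_+(x):\Lambda_+(o)].$$
Since $[P:P'']=[P:P']+[P':P'']$, every automorphism transforms $\eta$ into $\pm\eta$ plus a constant.

Let $x\in\Lambda_+(o)$ be at distance $D>2r+1$ from $o$. The set
$$\big(V(\Gamma)\setminus\Lambda_+(o)\big)\cup\mathrm{Ball}_{D-r-1}(o)$$
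is connected, avoids $\mathrm{Ball}_r(x)$ and contains $\Lambda_-(o)$. It therefore lies in $\Lambda_-(x)$. In particular, $\Lambda_+(x)\subseteq\Lambda_+(o)$. Counting the first $D-r$ vertices of a shortest $o$–$x$ path gives $\eta(x)\ge D-r$. Symmetrically, $\eta$ tends to $-\infty$ toward the other end.

The nonempty level sets of $\eta$ are thus finite blocks, ordered like $\mathbb Z$. Automorphisms preserve the relations "same block" and "consecutive blocks". By transitivity and local finiteness, some $\rho_1$ bounds the size of a block, the number of blocks between the ends of an edge, and the distance between vertices in the same or consecutive blocks.

*Return to $A_i$.* Let $y,y'\in\mathrm{Ball}_{\rho_1}(o)$. If $(\mathrm{Ball}_\rho(o),o,y)$ and $(\mathrm{Ball}_\rho(o),o,y')$ are isomorphic for all $\rho$, König's lemma gives an automorphism that fixes $o$ and maps $y$ to $y'$. There are finitely many pairs $y,y'$. So, for some $\rho\ge\rho_1$, a $\rho$-rule describes both block relations of $\Gamma$.

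In $\Gamma$ this rule has three properties:

- *same* is an equivalence relation with classes of size at most $\rho$;
- *next* is symmetric, respects these classes, and joins each class to exactly two other classes;
- the classes of adjacent vertices are at most $\rho$ steps apart.

Each property can be checked in balls of a fixed radius, so all three hold in every sufficiently late $A_i$. Since $A_i$ is connected, its classes form a single cycle. This cycle has length at least $|V(A_i)|/\rho$, which eventually exceeds $10\rho$. Then (c) holds for some $A_i$ with $i\ge\rho$, a contradiction. ∎

#### 3) Anchors

**Lemma 14 (Anchor).** *There is a constant $c_1=c_1(k)$ with the following property. Given a connected graph $H$ with $\nu$ vertices and treewidth at most $k$, one can canonically compute in $O(\nu\log(\nu+1))$ time either*

1. *a nonempty set $Z$ with $|Z|\le c_1$, or*
2. *a set $Z$ and a ring $(B_i)$ of width $c_1$ on $Z$, such that every clique of $H[Z]$ and the neighborhood of every component of $H-Z$ lie in some $B_i$.*

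*Proof:* Start with $X=V(H)$. In each round we either finish or canonically replace $X$ by a nonempty set of at most half its size. Let $Y$ be the set of vertices that lie in no piece for the current terminals $X$.

*Case 1: $Y\ne\emptyset$.* Lemma 11 gives a set $Z_0$ of size at most $2(k+1)|X|/t=|X|/2$. Every component of $H-Z_0$ that contains a terminal is a piece, so $Z_0$ meets all $X$–$Y$ paths.

Replace $X$ by $Q(X,Y)$. This set is canonical and has size at most $|Z_0|$. It is nonempty because $H$ is connected. The set $Z_0$ is used only in the analysis.

*Case 2: $Y=\emptyset$.* For $x\in X$, let the *region* $R(x)$ be the union of all pieces containing $x$. The regions are connected and cover $H$. Put $\gamma=(b+t)g$. By Lemma 12, each region has at most $\gamma$ neighbors and at most $\gamma$ terminals, and each vertex lies in at most $\gamma$ regions.

Define a graph $A$ on $X$ by joining distinct terminals whose regions touch. It is connected.

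If $R(y)$ touches $R(x)$, then either $y\in R(x)$ or $R(y)$ contains a vertex of $N(R(x))$. So $A$ has maximum degree at most $\Delta=\gamma+\gamma^2$.

In a tree decomposition of $H$, replace each bag by the terminals whose regions meet it. Since regions are connected, this gives a tree decomposition of $A$, of width less than $(k+1)\gamma$.

Apply Lemma 13 to $A$. Take the least successful $\rho$, the first alternative that holds and, in (c), the first successful rule in a fixed enumeration. These choices are canonical.

In (a), return $Z=X$.

In (b), replace $X$ by the terminals with the rarest occurring ball type. Break ties by a fixed order on types. This at least halves $X$.

In (c), let $(X_i)_{i\in\mathbb Z_m}$ be the necklace, and return
$$Z=X\cup\bigcup_{x\in X}N(R(x)),\qquad
B_i=Z\cap\bigcup_{j=i-\rho}^{i+\rho}\ \bigcup_{x\in X_j}R(x).$$

We verify the last output. Clearly $m\le|X|\le|Z|$. A vertex of $Z\cap R(x)$ is a terminal or lies in $N(R(y))$ for a neighbor $y$ of $x$ in $A$. Hence $|Z\cap R(x)|\le\gamma+\Delta\gamma$, and the sets $B_i$ have bounded size.

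Let $z\in Z$, and choose $x\in X_j$ with $z\in R(x)$. Every terminal whose region contains $z$ lies within $\rho$ blocks of $X_j$. The indices $i$ with $z\in B_i$ are therefore a union of arcs that all contain $j$ and lie within distance $2\rho$ of it. They form an arc with at most $4\rho+1<m/2$ elements.

For $x\in X_j$, every vertex of $R(x)\cup N(R(x))$ lies in a region touching $R(x)$. Consequently,
$$Z\cap\big(R(x)\cup N(R(x))\big)\subseteq B_j.\tag{2}$$
A clique that meets $R(x)$ lies in $R(x)\cup N(R(x))$. A component of $H-Z$ that meets $R(x)$ lies inside $R(x)$, because $N(R(x))\subseteq Z$. Since the regions cover $H$, (2) gives both required containments.

*Running time.* Being a piece is MSO-definable from $X$. So are $Y$, $Z$, the edges of $A$, and the relation $z\in Z\cap R(x)$. Each query that we use has $O(\nu)$ answers, so (T1) evaluates it in $O(\nu)$ time. We find $Q(X,Y)$ by (T2).

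The graph $A$ has bounded degree and $\rho\le\rho_0$. Computing ball types and testing all rules therefore also takes linear time. There are at most $1+\log_2\nu$ rounds. ∎

#### 4) Recursion

We first pass to the *improved graph* $G^+$. It joins distinct vertices $u,v$ whenever no set of at most $k$ other vertices separates them in $G$.

In a tree decomposition of width $k$, two vertices that share no bag are separated by at most $k$ other vertices. So $G^+$ has treewidth at most $k$. It has $O(n)$ edges, and (T1) computes it in linear time.

If $|W|\le k$, no edge of $G^+$ joins different components of $G-W$. Hence any two nonadjacent vertices of $G^+$ are separated in $G^+$ by at most $k$ other vertices.

A ring decomposition of $G^+$ is also one of $G$. For the rest of this section we work in $G^+$. The following uncrossing argument is from [7].

**Lemma 15.** *Let $(U,W)$ have minimum order subject to $L\subseteq U$ and $L'\subseteq W$. If $D$ avoids $L\cup L'$, then $D\setminus W$ and $D\setminus U$ each have at most $|N(D)|$ neighbors.*

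*Proof:* Put $Q=U\cap W$. The separation $(U\cup D\cup N(D),\,W\setminus D)$ satisfies the same constraints. Its order is $|Q\setminus D|+|N(D)\setminus U|$, so minimality gives $|Q\cap D|\le|N(D)\setminus U|$. Now use
$$N(D\setminus W)\subseteq(N(D)\cap U)\cup(Q\cap D).$$
The other side is symmetric. ∎

Let $C$ be connected, and suppose that $S=N(C)$ is a clique, possibly empty. Call a nonempty connected set $D\subseteq C$ *pendant* if $N(D)$ is a clique and $S\not\subseteq N(D)$. The *core* $K(C)$ consists of the vertices of $C$ that lie in no pendant set.

**Lemma 16 (Core).** *The core is nonempty and connected. Every component of $C\setminus K(C)$ has a clique as its neighborhood.*

*Proof:* Suppose that pendant sets $D,D'$ touch and neither contains the other. Then $D'$ contains a vertex of the clique $N(D)$, so $N(D)\subseteq D'\cup N(D')$. The same holds with the roles exchanged. Thus $N(D\cup D')\subseteq N(D)\cap N(D')$, and $D\cup D'$ is pendant.

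It follows that the maximal pendant sets are the components of $C\setminus K(C)$. The set $C$ is not pendant, so the core is nonempty. A path in $C$ between core vertices can bypass each maximal pendant set through its clique neighborhood. So the core is connected. ∎

**Construction.** Create a root with an empty bag, and one child for each component of $G^+$. Each non-root node is given a connected set $C$, with boundary $S=N(C)$. It selects a nonempty set $Z\subseteq C$, receives the bag $S\cup Z$, and has one child for each component of $C\setminus Z$. This produces a tree decomposition with at most $n+1$ nodes. There are three rules for selecting $Z$.

*Rule 1: $|S|>3k+3$.* Let $Z$ be the union of $C\cap Q(L,L')$ over all $L,L'\subseteq S$ of size $k+2$.

By (T4), some such pair has $|Q(L,L')|\le k+1$. Choose $u\in L$ and $v\in L'$ outside this separator. There is a $u$–$v$ path with its interior in $C$, so $Z\ne\emptyset$.

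Each child lies strictly on one side of each separation used. Starting from $C$, intersect successively with these sides. By Lemma 15, the resulting set has at most $|S|$ neighbors. The child is a component of this set, so its boundary also has size at most $|S|$.

*Rule 2: $|S|\le3k+3$ and $S$ is not a clique.* Let $Z$ be the union of $C\cap Q(N(u),N(v))$ over all ordered pairs of distinct nonadjacent $u,v\in S$.

Each of these separators has size at most $k$. Each meets $C$, because $C$ contains an $N(u)$–$N(v)$ path. So $1\le|Z|\le k(3k+3)^2$.

*Rule 3: $S$ is a clique.* Then $|S|\le k+1$. Apply Lemma 14 to $H=G^+[K(C)]$ and use its set $Z$. If it returns a ring, the node is a ring node.

We check Definition 2 in the ring case. Edges within $Z$ are covered by Lemma 14. Let $D$ be a component of $C\setminus Z$. It has a neighbor in $Z$ because $C$ is connected.

If $D$ avoids the core, it is a maximal pendant set. Then $N(D)\cap Z$ is a clique and lies in some $B_i$.

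Otherwise, bypassing pendant sets shows that $D\cap K(C)$ is connected, so it lies in one component $D'$ of $H-Z$. Every maximal pendant set inside $D$ has a neighbor in $D\cap K(C)$. That neighbor is adjacent to all neighbors of the pendant set in $Z$. Hence $N(D)\cap Z\subseteq N_H(D')$, which lies in some $B_i$.

**Width.** By induction, every boundary has size at most
$$s=\max\{3k+3+k(3k+3)^2,\ k+1+c_1\}.$$
Rule 1 therefore selects at most $4^s(k+2)$ vertices. We obtain a ring decomposition of bounded width. Every rule is canonical, so the decomposition is canonical.

**Running time.** Represent $C$ by $S$ and one vertex of $C$. The separators in Rules 1 and 2 have bounded size and are MSO-definable from this representation. So are the core and its edges. Given $Z$, a further query lists the first vertex and the boundary of each child.

We preprocess $G^+$ once and use (T1). The bags have total size $O(n)$. Apart from listing the cores, all these queries therefore cost $O(n\log n)$.

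It remains to bound the total size of the cores. Suppose a vertex lies in both $K(C)$ and $K(C')$ for two different applications of Rule 3. Then the sets are nested, say $C'\subsetneq C$. The set $C'$ is connected, has a clique neighborhood, and meets $K(C)$. It is not pendant in $C$, so $N(C)\subseteq N(C')$. This inclusion is strict, because $C'$ has a neighbor in $C$.

Cliques have at most $k+1$ vertices, so each vertex lies in at most $k+2$ cores. Listing all cores and applying Lemma 14 to them thus takes $O(n\log n)$ time. This proves Theorem 3. ∎

### C. Proofs of Theorem 5 and Proposition 6

Take the decomposition of Theorem 3. Let $C_\tau$ be the union of the sets $Z_{\tau'}$ over the subtree rooted at $\tau$. Then $(C_\tau,S_\tau)$ is a fragment.

Call a child $\tau'$ of $\tau$ *heavy* if $|C_{\tau'}|>|C_\tau|/2$, and *light* otherwise. A node has at most one heavy child, so the heavy edges canonically partition the tree into paths.

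#### 1) Paths

Let $\tau_1,\dots,\tau_q$ be one of these paths, listed from the top. Write $C_i,S_i$ for the sets of $\tau_i$, and put $C_{q+1}=S_{q+1}=\emptyset$. For $i<j$, the pair
$$F(i,j)=\big(C_i\setminus(C_j\cup S_j),\ S_i\cup S_j\big)$$
is a fragment. Start with $F(1,q+1)=(C_1,S_1)$. If $j>i+1$, put $e=\lfloor(i+j)/2\rfloor$ and split $F(i,j)$ into $F(i,e)$ and $F(e,j)$, using $B=S_i\cup S_e\cup S_j$. This creates $O(q)$ nodes, with depth $O(\log(q+1))$.

Now consider $F(i,i+1)$. Put $\tau=\tau_i$ and $S^*=S_i\cup S_{i+1}$. Its interior consists of $Z_\tau\setminus S^*$ and the sets $C_{\tau'}$ of the light children. If $\tau$ is small, use one split, with $B=\beta(\tau)$ and the fragments $(C_{\tau'},S_{\tau'})$ of the light children.

#### 2) Rings

Suppose $\tau$ has a ring $(B_j)_{j\in\mathbb Z_m}$, and put $B_j^*=B_j\cup S^*$. Perform the following construction once for each direction of the ring.

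For a light child $\tau'$, the indices $j$ with $S_{\tau'}\cap Z_\tau\subseteq B_j$ are a nonempty intersection of arcs shorter than $m/2$. They form an arc. Call its first index the *position* of $\tau'$.

For $1\le l\le m$, define $\Phi(j,l)$ to have boundary $B_j^*\cup B_{j+l}^*$. Its interior consists of:

- the vertices of $Z_\tau\setminus S^*$ whose arcs lie in $\{j+1,\dots,j+l-1\}$;
- the sets $C_{\tau'}$ of light children with positions in $\{j,\dots,j+l-1\}$.

This is a fragment. Indeed, every vertex of $B_j^*\cup\dots\cup B_{j+l}^*$ lies in its interior or boundary. This covers all neighbors of the included children, and all neighbors in $\beta(\tau)$ of an interior ring vertex $z$. If such a $z$ has a neighbor in a child, that child is light because $z\notin S^*$. Its position lies in the arc of $z$, so it is included.

For $l\ge2$, put $e=\lfloor l/2\rfloor$. Split $\Phi(j,l)$ into $\Phi(j,e)$ and $\Phi(j+e,l-e)$, using
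$$B=B_j^*\cup B_{j+e}^*\cup B_{j+l}^*.$$
This is valid because an interior arc either contains $j+e$ or lies strictly inside one half. For $l=1$, let $B$ be the boundary and use the fragments of the light children at position $j$.

Finally, give $F(i,i+1)$ one split for each direction and each $j\in\mathbb Z_m$. It has $B=B_j^*$ and the single fragment $\Phi(j,m)$.

We create each $\Phi(j,l)$ only once per direction. Repeated halving of $m$ produces at most two lengths at each level. A ring thus contributes size $O(m\log m)$, plus two edges for each light child.

Since $m\le|Z_\tau|$ and the sets $Z_\tau$ are disjoint, the total size and construction time are $O(n\log n)$. The width is at most $5c$. A directed path passes through $O(\log n)$ light children, with $O(\log n)$ steps between them, so the depth is $O(\log^2n)$. All starting points and both directions are treated alike, so the result is canonical. This proves Theorem 5. ∎

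#### 3) Lower Bound

Let $G$ be a cycle of prime length $n$. Consider a split of a fragment with $|C|\ge2c$. The set $C\setminus B$ has at least $|C|/2$ vertices. It is a union of at most $c$ components of $G-B$, each contained in one child. Some child therefore has an interior of size at least $|C|/(2c)$.

Following such children from the source, we meet $\Omega(\log n)$ distinct interior sizes strictly between $0$ and $n$. Since $n$ is prime, each of these interiors has $n$ distinct rotations. A canonical H-graph contains them all. This proves Proposition 6. ∎

### D. Proofs of Theorem 7 and Corollary 8

#### 1) Completeness

An isomorphism of inputs induces an isomorphism of the labeled graphs $\mathcal J_G$ and $\mathcal J_{G'}$. It therefore preserves $a$ and $d$.

For the converse, we show by induction on height that ordered fragments with equal color $a$ admit an isomorphism $G[C\cup S]\to G'[C'\cup S']$ that preserves the boundary order.

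Choose any splits of the two fragments with equal edge labels and equal colors. The order-preserving map $B\to B'$ preserves adjacency, features and the boundary. Match their child fragments in any way that preserves edge labels and colors. By induction, matched fragments admit isomorphisms, and the edge labels ensure that these agree with $B\to B'$. Every edge lies in $B$ or in one set $C_j\cup S_j$. The union of these maps is therefore an isomorphism. Applied to the sources, this proves part 1.

Now suppose $d(v)=d(v')$. Every vertex lies in the set $B$ of some split, and every non-source node of $\mathcal J_G$ has a parent. By the definition of $d$, we can move upward from $v$ and $v'$ simultaneously, with equal edge labels and equal colors $d$, until both paths reach the sources.

Corresponding nodes on these paths also have equal colors $a$. In the induction above, choose the splits and matchings along these paths. The resulting isomorphism maps $v$ to $v'$, because they occupy the same position in the last splits. This proves Theorem 7. ∎

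#### 2) Computing the Colors

Sort the vertex colors of the input in $O(n\log n)$ time. Then replace the colors $a$ by integer ranks, one height at a time, as in tree isomorphism [10]. Colors are ordered first by height, and then lexicographically by their label and sorted list of child data.

This takes time linear in the size of $\mathcal J_G$. When a height is finished, scan its nodes in rank order. Append each incoming edge to a bucket for the height of the parent. Each bucket is then already sorted by child rank, so its ranks can be renumbered consecutively. Radix sorting at that height takes time linear in the bucket size and the number of nodes.

The same procedure with the edges reversed computes $d$. By Theorem 7, the classes of $d$ on $V$ are the automorphism orbits.

#### 3) Canonical Labeling

Traverse $\mathcal J_G$ depth-first from the source. At a fragment, choose a split with the least pair (edge label, rank). At a split, number the unnumbered vertices of $B$ in their order. Then visit its child fragments in increasing order of the same pair. Break ties arbitrarily. By the construction in Appendix C, no fragment node is visited twice.

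By induction on height, nodes of equal color produce the same ordered tree of labels and features, however ties are broken. This tree determines the numbered graph, since it specifies every $G[B]$ and how these graphs are glued together. Isomorphic inputs receive the same ranks, and hence produce the same numbered graph. Comparing two such outputs decides isomorphism. This proves Corollary 8. ∎

### E. Proof of Theorem 9

We use the Stone–Weierstrass argument of [4], [5]. The triples $(G,\mathbf X,v)$, with $G$ on a vertex set $\{1,\dots,n'\}$ and $n'\le n$, form a finite union of compact cubes. Their quotient by isomorphism is a compact Hausdorff space, on which $f$ is continuous.

First allow arbitrary continuous maps and arbitrary finite dimensions in the architecture. The resulting output functions are continuous on the quotient and include the constants. They form an algebra, because two networks can run in parallel and READ can add or multiply their outputs.

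They also separate points. Two non-isomorphic triples have different colors $d$ by Theorem 7, and only finitely many colors occur in their two computations. Encode these colors, and all pairs of an edge label and a color, by distinct standard basis vectors. The sums in (1) then determine the corresponding multisets. Reproducing $a$ and $d$ prescribes each map at finitely many points, which continuous maps can interpolate.

By the Stone–Weierstrass theorem, one such network approximates $f$ within $\epsilon/2$. Its intermediate values lie in compact sets, and only finitely many graphs $\mathcal J_G$ occur. Approximate each of its maps by a ReLU perceptron, uniformly on a compact neighborhood of its inputs. By uniform continuity and induction along the two sweeps, sufficiently accurate approximations change the output by less than $\epsilon/2$. ∎
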